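# Uniform Convergence of ReLU Gradients at Randomly Perturbed Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

In high dimension, the empirical gradient of a single ReLU does not converge uniformly to the population gradient. We ask how large the set of offending weights is, and show that it is thin near every point. For every data distribution, one Gaussian perturbation of size $\rho$ makes gradients converge near all bounded weights simultaneously, with no margin assumption and no dependence on dimension. The error is $O((\rho^2n)^{-1/3})$, and no perturbation law improves on this by more than a constant. The covariance can be learned in one pass over unlabeled data. Isotropic noise fails, and noise tuned to the second moments of the data gives a worse exponent.

Two companion rates follow from the same method, each with an optimal exponent. Averaging the gradient over the noise gives $\tilde O((\rho^2n)^{-1/2})$ for every Lipschitz loss of a linear predictor. Norm-bounded ReLU networks with biases, of any fixed depth and unlimited width, have rate $\tilde O((\rho^2n)^{-1/4})$.

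## 1 Introduction

A gradient method that reuses its data sees the empirical risk $\hat L_n(w)=\frac1n\sum_t\ell(w;x_t,y_t)$, while its target is the population risk $L_{\mathcal D}(w)=\mathbb E_{\mathcal D}\,\ell(w;x,y)$. The iterates depend on the sample, so one wants a uniform bound on
$$\Delta(w):=\nabla\hat L_n(w)-\nabla L_{\mathcal D}(w).$$

Foster, Sekhari and Sridharan (2018) proved dimension-free bounds on $\Delta$ for smooth losses of linear predictors. They also showed that no such bound holds for a ReLU, and recovered one for weights with a *soft margin*. Some distributions have no such weights: for the uniform distribution on the sphere, the margin function of every weight degrades with the dimension (Frei, Cao and Gu, 2021).

These results do not say whether the bad weights fill whole regions or form a thin set. *If an adversary who has seen the sample picks $w$, does a small random step away from $w$ reach a point where the gradient generalizes?*

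We prove the following.

- **It does, for every distribution.** With $\xi$ drawn from a suitable Gaussian of trace at most one, $\sup_{\|w\|\le B}\mathbb E_\xi\|\Delta(w+\rho\xi)\|\lesssim(B/(\rho\sqrt n))^{2/3}$. A matching lower bound holds for all noise laws, even those chosen after seeing the sample.
- **Averaged gradients converge at nearly the parametric rate.** This gives a dimension-free certificate of population stationarity that is valid for the output of any algorithm.
- **The phenomenon extends to deep networks.** Width changes the exponent from $1/3$ to $1/4$, and depth costs nothing further in the exponent.

**Related Work.** Dimension-dependent bounds on gradients were given by Mei, Bai and Montanari (2018) for smooth losses and by Ruan (2024) for convex-composite losses. Tian and Royset (2026) prove uniform laws for subdifferentials in fixed dimension.

The closest margin-free, dimension-free result is that of Davis and Drusvyatskiy (2018). For weakly convex losses of linear predictors, they obtain the rate $n^{-1/4}$ for gradients of Moreau envelopes and for graphs of subdifferentials. This compares an empirical subgradient at one point with a population subgradient at another. Our main theorem compares them at the same point and needs no weak convexity.

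Random perturbation is a standard smoothing device (Duchi, Bartlett and Wainwright, 2012). Even and Massoulié (2021) shape the noise by the data covariance and obtain bounds in terms of an effective dimension. Our order of quantifiers is that of smoothed analysis (Spielman and Teng, 2004).

**Notation.** $\|\cdot\|$ is the Euclidean or operator norm. Inputs lie in the unit ball of $\mathbb R^d$, $\mathcal W$ is the ball of radius $B$, and $n\ge2$. We put
$$\sigma(z)=\max\{z,0\},\qquad \Lambda=\log(2n+1),\qquad\lambda=\sqrt{\Lambda/n},\qquad\eta=\frac{B}{\rho\sqrt n}.$$
The symbol $\lesssim$ hides absolute constants unless stated otherwise. Suprema are assumed measurable.

## 2 Balanced Perturbations: Why and How

### 2.1 Sharing the Noise Among Inputs: The Why

Let $\xi\sim N(0,C)$ with $\operatorname{tr}C\le1$, so that $\mathbb E\|\rho\xi\|^2\le\rho^2$. The prediction at $x$ then receives noise of standard deviation $\rho s(x)$, where
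$$s(x):=\sqrt{x^\top Cx}.$$
In high dimension no $C$ makes $s(x)$ large for all $x$, so noise cannot in general create a margin. Gradient errors add as vectors, however, and nearly orthogonal inputs contribute little in total. It is enough that the inputs receiving little noise have no common direction.

**Definition 1.** A matrix $C\succeq0$ with $\operatorname{tr}C\le1$ is *balanced* for $\mathcal D$ if
$$\mathbb E_x\left[\frac{xx^\top}{s(x)^2+\lambda^2}\right]\preceq20\,I.$$

Balanced matrices always exist. Let $C$ maximize $\mathbb E\log(x^\top Cx+\lambda^2)$ over positive semidefinite matrices of trace one. For a unit vector $v$, the derivative toward $vv^\top$ is nonpositive, so
$$\mathbb E\frac{\langle v,x\rangle^2}{s(x)^2+\lambda^2}\le\mathbb E\frac{s(x)^2}{s(x)^2+\lambda^2}\le1 .$$
This optimality condition is familiar from maximum-likelihood quantum state estimation (Hradil, 1997). It is a relative of Lewis's change of density and Forster's radial isotropic position.

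If the first input coordinate is always $1/2$, as in a model with a bias, then $C=e_1e_1^\top$ is balanced. In general one can use a form of matrix multiplicative weights (Tsuda, Rätsch and Warmuth, 2005).

**Proposition 1.** Given $n$ unlabeled draws, start from $S_0=0$ and set
$$C_t=\frac{e^{S_{t-1}}-I}{\operatorname{tr}(e^{S_{t-1}}-I)},\qquad S_t=S_{t-1}+\frac{\lambda^2x_tx_t^\top}{x_t^\top C_tx_t+\lambda^2},$$
with $C_t=0$ if $S_{t-1}=0$. With probability at least $1-\frac1{2n+1}$, the nonsingular matrix $C=\frac I{2d}+\frac1{2n}\sum_tC_t$ is balanced.

From now on $C$ is a fixed balanced matrix, and the labeled sample and $\xi$ are independent. If $C$ is learned, a separate batch is used.

### 2.2 From Balance to Rates: The How

Write $s_t=s(x_t)$ and $K=1\vee\big\|\frac1n\sum_tx_tx_t^\top/(s_t^2+\lambda^2)\big\|$. Cauchy–Schwarz gives, for all $b\in\mathbb R^n$,
$$\Big\|\sum_tb_tx_t\Big\|^2\le Kn\sum_tb_t^2(s_t^2+\lambda^2).\tag{1}$$

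Moving a prediction by $\gamma$ flips its perturbed activation with probability at most $\gamma/(\rho s_t)$. The next lemma plays this against (1).

**Lemma 1.** We have $\mathbb EK\le42$. Now fix the sample and $\tau>0$. Let $A_1,\dots,A_n\in[-2,2]$ be arbitrarily dependent random variables, let $a\in\mathbb R^n$ be a unit vector, and put $X=\sum_ta_tA_tx_t$.

(a) If $s_t|\mathbb EA_t|\le\tau$ for all $t$, then $\|\mathbb EX\|\le3\sqrt{Kn}\,(\tau+\lambda)$.

(b) If $s_t\mathbb E|A_t|\le\tau$ for all $t$, then $\mathbb E\|X\|\le3\sqrt{Kn}\,(\tau^{2/3}+\lambda)$.

A weight of norm $B$ can move $n$ orthogonal predictions independently by about $B/\sqrt n$ each. The relevant value of $\tau$ is therefore $\eta$, and chaining turns the two parts of the lemma into Theorems 1 and 2.

## 3 Application: Non-Smooth Linear Models

Let $\ell(w;x,y)=\varphi_y(\langle w,x\rangle)$. Fix a measurable version $\varphi_y'$ of the derivative, and set $\nabla\ell=\varphi'_y(\langle w,x\rangle)x$ and $\nabla L_{\mathcal D}=\mathbb E\nabla\ell$. If $C$ is nonsingular, Fubini's theorem and dominated convergence show that both risks are almost surely differentiable at $w+\rho\xi$, with these gradients.

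**Assumption 1.** For every $y$: (a) $|\varphi'_y|\le1$; (b) $\varphi'_y$ has total variation at most $2$.

Examples are the Perceptron loss $\sigma(-y\langle w,x\rangle)$ studied by Foster et al., and the hinge, absolute, quantile and ramp losses.

**Theorem 1.** Let Assumption 1 hold and let $0<\rho\le B$. With probability at least $1-\delta$,
$$\sup_{w\in\mathcal W}\mathbb E_\xi\|\Delta(w+\rho\xi)\|\lesssim\Big(\frac B{\rho\sqrt n}\Big)^{2/3}+\sqrt{\frac{\log(1/\delta)}n}.$$

By Markov's inequality, the bad set $\{w:\|\Delta(w)\|>\varepsilon\}$ thus has small mass under *every* translate of one Gaussian by a point of $\mathcal W$.

**Theorem 2.** Let Assumption 1(a) hold and let $0<\rho\le B$. With probability at least $1-\delta$,
$$\sup_{w\in\mathcal W}\|\mathbb E_\xi\Delta(w+\rho\xi)\|\lesssim\frac{B\log n}{\rho\sqrt n}+\sqrt{\frac{\log(1/\delta)}n}.$$

Both exponents are optimal. Say that a law $\nu$ on $\mathbb R^d$ has *size* $\rho$ if $\mathbb E_{\zeta\sim\nu}\|\zeta\|^2\le\rho^2$.

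**Theorem 3.** Consider the Perceptron loss, with $\rho\le B/100$ and $d$ sufficiently large. For each inequality below there is a distribution such that, with probability at least $0.9$ over the sample, every law $\nu$ of size $\rho$ satisfies it:
$$\text{(a)}\ \sup_{w\in\mathcal W}\mathbb E_\nu\|\Delta(w+\zeta)\|\gtrsim1\wedge\eta^{2/3},\qquad\text{(b)}\ \sup_{w\in\mathcal W}\|\mathbb E_\nu\Delta(w+\zeta)\|\gtrsim1\wedge\eta.$$

The more obvious choices of noise do not attain Theorem 1.

**Proposition 2.** In the setting of Theorem 3, each statement below holds for some distribution with probability at least $0.49$.

(a) If $\nu$ is chosen without knowledge of $\mathcal D$, then $\sup_{w\in\mathcal W}\mathbb E_\nu\|\Delta(w+\zeta)\|\gtrsim1$.

(b) If $\nu$ is a function of $\mathbb E\,xx^\top$, then $\sup_{w\in\mathcal W}\mathbb E_\nu\|\Delta(w+\zeta)\|\gtrsim1\wedge\eta^{1/2}$.

Theorem 2 has a consequence for optimization. Let $\hat L^\rho_n(w)=\mathbb E_\xi\hat L_n(w+\rho\xi)$. Let $\partial_rL_{\mathcal D}(w)$ be the Goldstein subdifferential, the convex hull of all Clarke subgradients within distance $r$ of $w$.

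**Corollary 1.** In Theorem 2, let $C$ be nonsingular and $r=\rho(1+\sqrt{\log n})$. With probability at least $1-\delta$, every $\hat w\in\mathcal W$ satisfies
$$\operatorname{dist}(0,\partial_rL_{\mathcal D}(\hat w))\le\|\nabla\hat L_n^\rho(\hat w)\|+O\Big(\frac{B\log n}{\rho\sqrt n}+\sqrt{\frac{\log(1/\delta)}n}\Big).$$

We can now compare with earlier guarantees in more detail.

a) For a linear margin function, the bound of Foster et al. is $\tilde O(n^{-1/8})$ and applies only to weights with that margin. Theorem 1 gives $n^{-1/3}$ near every weight.

b) Theorem 2 uses a different smoothing from Davis and Drusvyatskiy. It replaces their $n^{-1/4}$ by $n^{-1/2}\log n$ and drops weak convexity.

c) Kornowski, Liu and Talwar (2024) transfer Goldstein stationarity to the population at cost $\tilde O(\sqrt{d/n})$, for general Lipschitz losses. Cutkosky, Mehta and Orabona (2023) give a one-pass method that reaches accuracy $\varepsilon$ with $O(r^{-1}\varepsilon^{-3})$ samples. For linear predictors, Corollary 1 certifies any bounded output from $\tilde O(r^{-2}\varepsilon^{-2})$ samples.

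| Quantity | Earlier dimension-free bound | This paper |
|---|---|---|
| Gradient of one ReLU | $\tilde O(\varepsilon^{-8})$, under a linear soft margin | $\Theta(\rho^{-2}\varepsilon^{-3})$ |
| Gradient of a smoothed risk | $O(\varepsilon^{-4})$, Moreau envelope, weakly convex losses | $\tilde\Theta(\rho^{-2}\varepsilon^{-2})$ |
| Gradient of a ReLU network | n/a | $\tilde\Theta(\rho^{-2}\varepsilon^{-4})$ |

*Table 1: Sample size for error $\varepsilon$, with norms and depth constant.*

## 4 Deep Models

Consider networks with $H$ hidden layers,
$$z_1=U_1x,\qquad z_l=W_l\sigma(z_{l-1})+U_lx\quad(2\le l\le H),\qquad f_\theta(x)=\langle v,\sigma(z_H)\rangle.$$
Let $\Theta$ contain all such networks, of all widths, with $\|v\|\le B$ and $\|[W_l\ U_l]\|_F\le B$ for each $l$ (there is no $W_1$). The loss is $\varphi_y(f_\theta(x))$, where $|\varphi_y'|\le1$ and $\varphi'_y$ is $1$-Lipschitz. Gradients are taken in all parameters by backpropagation, with $\sigma'(0)=0$.

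Let $r_l$ be the vector of row norms of $[W_l\ U_l]$. Draw independent $\xi_1,\dots,\xi_H\sim N(0,C)$, and define $\theta^\xi$ by replacing each $U_l$ with $U_l+\rho\,r_l\xi_l^\top$. This has size $\rho B$ in each layer.

**Theorem 4.** Let $B\ge1$ and $0<\rho\le1$. With probability at least $1-\delta$,
$$\sup_{\theta\in\Theta}\big(\mathbb E_\xi\|\Delta(\theta^\xi)\|^2\big)^{1/2}\le c_{B,H}\Big(\frac{\log^2n}{(\rho^2n)^{1/4}}+\sqrt{\frac{\log(1/\delta)}n}\Big).$$

Ordinary networks with biases are a special case. Take the first input coordinate to be constant, and let $U_2,\dots,U_H$ use only that coordinate. With $C=e_1e_1^\top$, only the biases are perturbed, by $H$ Gaussian scalars in total.

Networks with neither biases nor input connections are covered after appending at most $2H$ idle units to each layer. For $l\ge2$, two of these compute $\sigma(\pm\rho^{H-l+1}\langle\xi_l,x\rangle)$ in the first layer. These values are forwarded with weight $\rho$ and enter layer $l$ with weights $\pm\rho r_l$. Adding $\rho^Hr_1\xi_1^\top$ to $U_1$ completes a perturbation of size $O_{B,H}(\rho)$. Theorem 4 then applies to the original weights, with $\rho^H$ in place of $\rho$.

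**Theorem 5.** Let $B=H=1$, $\varphi_y(f)=f$ and $\rho\le1/100$. There are a width and a distribution for which the following holds with probability at least $0.9$. For every random perturbation $\Xi$ of size $\rho$ whose law depends on $\theta$ only through $v$ and $r_1$,
$$\sup_{\theta\in\Theta}\mathbb E_\Xi\|\Delta(\theta+\Xi)\|\gtrsim1\wedge(\rho^2n)^{-1/4}.$$

## 5 Discussion

The dimension dependence of ReLU gradients comes from a set of weights that a small, well-shaped random step avoids. Theorems 1 and 3(a) determine the resulting error up to constants.

Theorems 2 and 4 leave logarithmic gaps, and our constant $c_{B,H}$ grows exponentially with depth. We also do not know whether deep networks without biases can be handled without idle units.

## A Preliminaries

Throughout, $\epsilon\sim N(0,I_n)$ and $G\sim N(0,I_d)$ are independent of everything else. We use four standard facts.

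**Fact 1 (Gaussian concentration).** If $f$ is $\omega$-Lipschitz, then $\log\mathbb Ee^{t(f(\epsilon)-\mathbb Ef)}\le t^2\omega^2/2$. Hence the maximum of $N$ such functions, each of mean at most $\mu$, has mean at most $\mu+\omega\sqrt{2\log N}$.

**Fact 2 (Symmetrization; Ledoux and Talagrand, 1991).** For i.i.d. $Z_t$, a bounded class of vector-valued maps $\Psi$, and a seminorm $\mathsf N$,
$$\mathbb E\sup_\Psi\mathsf N\Big(\frac1n\sum_t\Psi(Z_t)-\mathbb E\Psi(Z)\Big)\le\frac{\sqrt{2\pi}}n\,\mathbb E\sup_\Psi\mathsf N\Big(\sum_t\epsilon_t\Psi(Z_t)\Big).$$

**Fact 3 (Golden–Thompson and Lieb; see Tropp, 2012).** For symmetric matrices, $\operatorname{tr}e^{S+Y}\le\operatorname{tr}(e^Se^Y)$. For fixed $S$ and random $Y$, $\mathbb E\operatorname{tr}e^{S+Y}\le\operatorname{tr}\exp(S+\log\mathbb Ee^Y)$.

**Fact 4 (Alon et al., 1997; Anthony and Bartlett, 1999, Theorem 12.8).** Let $0<\gamma\le b$. Suppose a class of $[-b,b]$-valued functions on $N$ points has fat-shattering dimension at most $F\ge1$ at scale $\gamma/4$. Then it has a sup-norm $\gamma$-cover of log-cardinality $O(F\log^2(2Nb/\gamma))$.

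The next lemma is Tropp's argument, arranged so that the dimension cancels.

**Lemma 2.** Let $Y_1,\dots,Y_n\succeq0$ be adapted with $\operatorname{tr}Y_t\le1$, and let $\bar Y_t$ be the conditional mean of $Y_t$ given the past. If $M=\sum_t(Y_t-2\bar Y_t)$ or $M=\sum_t(\bar Y_t/2-Y_t)$, then $\mathbb Ee^{\lambda_{\max}(M)}\le2n+1$.

**Proof.** Since $0\preceq Y_t\preceq I$, we have $e^{Y_t}\preceq I+2Y_t$ and $e^{-Y_t}\preceq I-Y_t/2$. Also $\log A\preceq A-I$. Applying Fact 3 conditionally at each step gives $\mathbb E\operatorname{tr}(e^M-I)\le0$.

The matrix $M$ dominates the negative of a positive semidefinite matrix of trace at most $2n$, so its negative eigenvalues sum to at least $-2n$. Therefore $\operatorname{tr}(e^M-I)\ge e^{\lambda_{\max}(M)}-1-2n$. ∎

The following is the usual PAC-Bayes bound with a Gaussian prior (e.g. Catoni and Giulini, 2017). We will apply it at many scales, in the spirit of Audibert and Bousquet (2007).

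**Lemma 3.** Suppose that for every $w\in\mathbb R^d$, the function $R(w,\epsilon)$ is $\omega$-Lipschitz in $\epsilon$ with mean at most $\mu$. Then
$$\mathbb E_\epsilon\sup_{w\in\mathcal W}\mathbb E_GR(w+\gamma G,\epsilon)\le\mu+\omega B/\gamma.$$

**Proof.** For $t>0$ and all $w\in\mathcal W$, the Donsker–Varadhan inequality gives
$$t\,\mathbb E_GR(w+\gamma G,\epsilon)\le\frac{B^2}{2\gamma^2}+\log\mathbb E_Ge^{tR(\gamma G,\epsilon)}.$$
By Jensen's inequality and Fact 1, the last term has mean at most $t\mu+t^2\omega^2/2$. Take $t=B/(\gamma\omega)$. ∎

## B Proofs from Section 2

**Proof of Proposition 1.** Let $Y_t=S_t-S_{t-1}$ and $\Phi_t=\operatorname{tr}(e^{S_t}-I)$. Then $\operatorname{tr}Y_t\le1$ and $\operatorname{tr}(C_tY_t)\le\lambda^2$. By Golden–Thompson,
$$\Phi_t\le\Phi_{t-1}+2\operatorname{tr}(e^{S_{t-1}}Y_t)\le(1+2\lambda^2)\Phi_{t-1}+2.$$
Thus $e^{\|S_n\|}\le1+\Phi_n\le(2n+1)e^{2\Lambda}$, that is, $\|S_n\|\le3\Lambda$.

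By Lemma 2 and Markov's inequality, $\frac12\sum_t\bar Y_t\preceq S_n+2\Lambda I$ with probability at least $1-\frac1{2n+1}$. Since $n\lambda^2=\Lambda$, this gives
$$\frac1n\sum_t\mathbb E_x\frac{xx^\top}{x^\top C_tx+\lambda^2}\preceq10I.$$
Convexity of $u\mapsto1/u$ transfers the bound to $\frac1n\sum_tC_t$. Halving that matrix costs at most a factor of two, and adding $I/(2d)$ only helps. ∎

**Proof of Lemma 1.** Apply Lemma 2 to $Y_t=\lambda^2x_tx_t^\top/(s_t^2+\lambda^2)$, for which $\bar Y_t\preceq20\lambda^2I$. Jensen's inequality gives $\mathbb E\|\sum_tY_t\|\le41\Lambda$, so $\mathbb EK\le42$.

Part (a) is (1) with $b_t=a_t\mathbb EA_t$.

For (b), write $X=X_++X_-$, where $X_+$ collects the indices with $s_t\ge\tau^{1/3}$. The triangle inequality gives
$$\mathbb E\|X_+\|\le\tau^{2/3}\sum_t|a_t|\le\sqrt n\,\tau^{2/3}.$$
On the other indices, $s_t^2\,\mathbb EA_t^2\le2\tau s_t\le2\tau^{4/3}$. So (1) gives $\mathbb E\|X_-\|^2\le Kn(2\tau^{4/3}+4\lambda^2)$. Adding the two bounds proves (b). ∎

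## C Proofs from Section 3

### C.1 Upper Bounds

**Proof of Theorems 1 and 2.** For a vector-valued function $X$ of $\xi$, put

- $\mathsf N(X)=\mathbb E_\xi\|X\|$ and $\alpha=2/3$ for Theorem 1;
- $\mathsf N(X)=\|\mathbb E_\xi X\|$ and $\alpha=1$ for Theorem 2.

Changing one example changes either supremum by at most $2/n$. By McDiarmid's inequality and Fact 2, it suffices to bound $\frac1n\mathbb E\sup_{w\in\mathcal W}\mathsf N(F(w))$, where
$$F(w)=\sum_t\epsilon_t\,\varphi'_{y_t}(\langle w+\rho\xi,x_t\rangle)\,x_t .$$
Fix the sample and let $F^\gamma(w)=\mathbb E_GF(w+\gamma G)$. This isotropic smoothing is used only in the analysis.

*One scale.* Let $Z\sim N(u,\varsigma^2)$ have density $p$, and let $h\in\mathbb R$. Assumption 1(a) gives
$$\big|\mathbb E[\varphi_y'(Z+h)-\varphi_y'(Z)]\big|\le|h|\,\|p'\|_1\le|h|/\varsigma.$$
Assumption 1(b) gives
$$\mathbb E\big|\varphi_y'(Z+h)-\varphi_y'(Z)\big|\le\|p\|_\infty\int|\varphi'_y(z+h)-\varphi'_y(z)|\,dz\le2|h|\,\|p\|_\infty\le|h|/\varsigma.$$

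For any $w\in\mathbb R^d$, write $(F-F^\gamma)(w)=\sum_t\epsilon_tA_t(\xi)x_t$, where $|A_t|\le2$. Use the displays with $\varsigma=\rho s_t$ and $h=\gamma\langle G,x_t\rangle$, and average over $G$. This verifies the relevant hypothesis of Lemma 1 with $\tau=\gamma/\rho$; indices with $s_t=0$ satisfy it trivially. Hence $\mathsf N((F-F^\gamma)(w))$, which is a seminorm in $\epsilon$, has Lipschitz constant at most
$$\omega(\gamma)=3\sqrt{Kn}\,\big((\gamma/\rho)^\alpha+\lambda\big).$$
Its mean is at most $(\sum_t\mathbb EA_t^2\|x_t\|^2)^{1/2}\le2\sqrt n$.

*All scales.* Let $\gamma_j=2^{-j}B$ and $J=\lceil\log_2\sqrt n\rceil$. Since $\gamma_j^2+3\gamma_j^2=\gamma_{j-1}^2$,
$$F(w)=\mathbb E_GF(w+BG)+\sum_{j=1}^J\mathbb E_G\big(F-F^{\sqrt3\gamma_j}\big)(w+\gamma_jG)+(F-F^{\gamma_J})(w).$$
Move $\mathsf N$ inside each $\mathbb E_G$ and apply Lemma 3. For the first term, both the mean and the Lipschitz constant are at most $\sqrt n$. The last term has seminorm at most $\|\epsilon\|\,\omega(\gamma_J)$ for every $w$. Therefore
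$$\mathbb E_\epsilon\sup_{w\in\mathcal W}\mathsf N(F(w))\le2\sqrt n+\sum_{j=1}^J\Big(2\sqrt n+2^j\omega(\sqrt3\gamma_j)\Big)+\sqrt n\,\omega(\gamma_J).$$

Divide by $n$, average over the sample, and use $\mathbb EK\le42$ and $\sqrt n\le2^J<2\sqrt n$. The result is at most a constant times
$$\frac{\log n}{\sqrt n}+\frac{(B/\rho)^\alpha}{\sqrt n}\sum_{j=1}^J2^{(1-\alpha)j}.$$
The second term is $O(\eta^{2/3})$ when $\alpha=2/3$ and $O(\eta\log n)$ when $\alpha=1$. Since $\rho\le B$, the first term obeys the same bounds. ∎

**Proof of Corollary 1.** By Fact 1, the event $\|\rho\xi\|\le r$ fails with probability at most $n^{-1/2}$. The conditional mean of $\nabla L_{\mathcal D}(\hat w+\rho\xi)$ on this event lies in the compact convex set $\partial_rL_{\mathcal D}(\hat w)$. It is within $2n^{-1/2}$ of the unconditional mean, which Theorem 2 compares with $\nabla\hat L^\rho_n(\hat w)$. ∎

### C.2 Lower Bounds

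**The construction.** Set all labels to $-1$, so that $\nabla\ell=\mathbf 1\{\langle w,x\rangle\ge0\}x$. Put $\gamma=B/(2\sqrt n)$ and $M=100n^2$. Let $k$ be either $1$ or $\lceil(\rho/\gamma)^{2/3}\rceil$.

Take orthonormal vectors $u_j$ and $e_{ji}$, for $j\le k$ and $i\le M$. Let $x=(u_j+e_{ji})/\sqrt2$ with $(j,i)$ uniform, and call $j$ the *cluster* of $x$.

With probability at least $0.9$, the sample points are distinct and each cluster contains at most $2n/k$ of them. Indeed, a collision has probability at most $1/200$. The second condition is automatic if $k=1$. If $k\ge2$, then $k\le2(\sqrt n/50)^{2/3}$, and Chebyshev's inequality with a union bound gives failure probability at most $k^2/n<0.03$.

Fix such a sample and define
$$w_0=\gamma\sum_{(j,i)\text{ sampled}}e_{ji},\qquad w=w_0+\sum_jb_ju_j,$$
where the $b_j$ are independent and uniform on $[-T,T]$, with $T=\gamma+8\rho/\sqrt k$. Then $\|w\|^2\le B^2/4+(0.58B)^2\le B^2$.

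Fix $\zeta$ with $\|\zeta\|\le2\rho$. Any law of size $\rho$ gives this event probability at least $3/4$. Call $(j,i)$ *exceptional* if $|\langle\zeta,e_{ji}\rangle|\ge\gamma/3$. There are at most $36\rho^2/\gamma^2\le n/64$ exceptional pairs.

Call cluster $j$ *good* if it has at least $n/(2k)$ non-exceptional sample points and $|\langle\zeta,u_j\rangle|\le8\rho/\sqrt k$. At least $(\frac{63}{64}-\frac12)\frac k2$ clusters meet the first condition, and at most $k/16$ violate the second. So at least $k/8$ clusters are good.

A good cluster is *hit* if
$$b_j+\langle\zeta,u_j\rangle\in[-2\gamma/3,-\gamma/3].$$
Good clusters are hit independently, each with probability $\gamma/(6T)$. In a hit cluster, a non-exceptional input is active at $w+\zeta$ exactly when it belongs to the sample. Hence
$$\langle\Delta(w+\zeta),u_j\rangle\ge\frac1{\sqrt2}\Big(\frac1{2k}-\frac{2n}{kM}\Big)\ge\frac1{4k}.\tag{2}$$

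**Proof of Theorem 3.** For (a), take $k=\lceil(\rho/\gamma)^{2/3}\rceil$. Then $T\le9\gamma k$, so some cluster is hit with probability at least $1-e^{-1/432}$. By (2),
$$\mathbb E_b\mathbb E_\nu\|\Delta(w+\zeta)\|\gtrsim1/k\gtrsim1\wedge\eta^{2/3}.$$
Some value of $b$ attains at least this average.

For (b), take $k=1$. Adding $w_0$ changes predictions only at sample points, and increases them. So for every $\zeta$,
$$\big\langle\Delta(w_0+b_1u_1+\zeta)-\Delta(b_1u_1+\zeta),\,u_1\big\rangle=\frac1{\sqrt2}\Big(\frac1n-\frac1M\Big)\cdot\#\{\text{points switched on}\}.$$
This is nonnegative, and it is at least $1/4$ on a hit. Its mean over $b_1$ and $\zeta$ is therefore at least $\gamma/(32T)\gtrsim1\wedge\eta$. For some $b_1$, one of the centers $w_0+b_1u_1$ and $b_1u_1$ has averaged error at least half as large. ∎

**Proof of Proposition 2.** For (a), take $k=1$. Among $n$ orthonormal vectors, choose $u_1$ with $\mathbb E\langle\zeta,u_1\rangle^2\le\rho^2/n$, and fix $b_1=-\gamma/2$. With $\nu$-probability at least $1/2$, both $\|\zeta\|\le2\rho$ and $|\langle\zeta,u_1\rangle|\le\gamma/6$ hold. Then (2) applies.

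For (b), put $k=2+\lfloor12\rho/\gamma\rfloor$ and take orthonormal $u_1,\dots,u_k,e_1,\dots,e_M$. Let $\mathcal D_j$ be the equal mixture of two types of input:

- $x=(u_j/\sqrt k\pm e_i)/\sqrt2$, with $i$ and the sign uniform;
- $x=\sqrt{(k-1)/(2k)}\,u_{j'}$, with $j'\ne j$ uniform.

All the $\mathcal D_j$ have the same second moment, so they share one law $\nu$. Choose $j$ with $\mathbb E\langle\zeta,u_j\rangle^2\le\rho^2/k$.

With probability at least $0.49$, at least half the sample is of the first type, with distinct indices $i$. Let $w=\gamma\sum(\pm e_i)-\frac12\gamma\sqrt k\,u_j$, where the sum uses the sampled indices and signs. Then $w\in\mathcal W$.

With $\nu$-probability at least $1/2$, both $\|\zeta\|\le2\rho$ and $|\langle\zeta,u_j\rangle|\le\gamma\sqrt k/6$ hold. As before, outside $n/64$ exceptional indices, an input of the first type is then active exactly when it was sampled. Inputs of the second type are orthogonal to $u_j$. Thus
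$$\langle\Delta(w+\zeta),u_j\rangle\ge(2k)^{-1/2}\big(\tfrac12-\tfrac1{64}-\tfrac1{50}\big)\gtrsim1\wedge\eta^{1/2}.\qquad∎$$

## D Proofs from Section 4

**Proof of Theorem 4.** In this proof, constants may depend on $B$ and $H$. A unit whose row is zero stays zero after perturbation. The gradients of its incoming and outgoing weights vanish, so we omit it.

*Normalized units.* Define classes of functions of $(x,u)\in\mathbb R^d\times\mathbb R^H$ by $\mathcal Q_0=\{0\}$ and
$$\mathcal Q_l=\Big\{\sum_ic_i\sigma(q_i)+\langle\beta,x\rangle+u_l\ :\ q_i\in\mathcal Q_{l-1},\ \sum_i|c_i|\le B,\ \|\beta\|\le1\Big\},$$
$$\mathcal F=\Big\{\sum_ic_i\sigma(q_i)\ :\ q_i\in\mathcal Q_H,\ \sum_i|c_i|\le B^2\Big\}.$$
We evaluate them at $u_l=\rho\langle\xi_l,x\rangle$. By homogeneity of $\sigma$ and Cauchy–Schwarz, each $z_{l,j}/r_{l,j}$ of the perturbed network belongs to $\mathcal Q_l$, and the output belongs to $\mathcal F$. These classes have three properties.

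1. For $q\in\mathcal Q_l$ with $l\ge1$, the function $q-u_l$ does not depend on $u_l$. Conditioning on the other noise vectors gives $s(x)\Pr_\xi(|q|\le\gamma)\le\gamma/\rho$.

2. Every function $q$ in these classes is $O(1)$-Lipschitz in $u$. Moreover $q(x,0)^2\le x^\top M_qx$ for some $M_q\succeq0$ of trace $O(1)$. Both claims follow by induction. For the second, use
$$\Big(\sum_ic_i\sigma(q_i)+\langle\beta,x\rangle\Big)^2\le2B\sum_i|c_i|q_i^2+2\langle\beta,x\rangle^2 .$$

3. On any $m$ points with $\|x\|\le1$ and $\|u\|_\infty\le R$, where $R\ge1$, each class has unnormalized Rademacher complexity $O(R\sqrt m)$. This is the peeling argument of Neyshabur, Tomioka and Srebro (2015). With absolute values inside the supremum, contraction shows that each layer multiplies the complexity by at most $2B$ and adds at most $(1+R)\sqrt m$. Passing to $\mathcal F$ costs a factor of $2B^2$.

Set $R=4\sqrt\Lambda$ and $\mathcal Z=\{x_1,\dots,x_n\}\times[-R,R]^H$. Shattering $m$ points at scale $\gamma$ forces Rademacher complexity at least $\gamma m$. So property 3 bounds the fat-shattering dimension on $\mathcal Z$ by $O(R^2/\gamma^2)$.

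By property 2, the functions are $O(R)$ on $\mathcal Z$, and it suffices to cover them on a grid in $u$ whose mesh is a small multiple of $\gamma$. For $\frac1{2\sqrt n}\le\gamma\le1$, Fact 4 therefore gives sup-norm $\gamma$-nets on $\mathcal Z$ with
$$\log(\text{cardinality})\lesssim R^2\gamma^{-2}\log^2n.\tag{3}$$
Starting from a $\gamma/2$-cover, we may take each net inside its class.

*Reduction to paths.* An *atom* is a function
$$\Psi=\varphi'_y(f)\prod_{k=l}^H\mathbf 1\{q_k>0\}\cdot h,$$
where $1\le l\le H+1$, $f\in\mathcal F$, $q_k\in\mathcal Q_k$, and either $h=x$ or $h=\sigma(q)$ with $q\in\mathcal Q_{l-1}$. Its *type* is the value of $l$ together with the form of $h$.

Let $m_l^\top=|v|^\top|W_H|\cdots|W_{l+1}|$, with entrywise absolute values. Then $\|m_l\|\le B^H$. Expanding backpropagation over paths writes each block of the gradient as a combination of atoms, with coefficients that do not depend on $(x,y,\xi)$. The total absolute coefficient is at most

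- $m_{l,j}$ for row $j$ of $U_l$;
- $m_{l,j}\,r_{l-1,i}$ for entry $(j,i)$ of $W_l$;
- $r_{H,i}$ for $v_i$.

The squares of these numbers sum to $O(1)$. Put $\mathsf N(X)=(\mathbb E_\xi\|X\|^2)^{1/2}$, and let $\Psi_t$ be the atom evaluated at $(x_t,y_t)$. Minkowski's inequality in each block gives
$$\sup_\theta\mathsf N(\Delta(\theta^\xi))\lesssim\sup_\Psi\mathsf N\Big(\frac1n\sum_t\Psi_t-\mathbb E_{\mathcal D}\Psi\Big).$$
Property 2 gives $\mathsf N(\Psi_t)\lesssim1$. By McDiarmid's inequality and Fact 2, it remains to prove, for each of the $O(1)$ types, that
$$\mathbb E\sup_\Psi\mathsf N\Big(\sum_t\epsilon_t\Psi_t\Big)\lesssim\rho^{-1/2}n^{3/4}\log^2n.\tag{4}$$

*Increments.* Fix the sample. Let $E$ be the event that $|\langle\xi_l,x_t\rangle|\le Rs_t$ for all $l$ and $t$. Then $\Pr(E^c)\le2nHe^{-R^2/2}\lesssim n^{-7}$. The $\Psi_t$ have uniformly bounded fourth moments, so $E^c$ contributes $O(1)$ to (4). From here on we multiply all atoms by $\mathbf 1_E$.

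On $E$ we have $\|h_t\|\lesssim R$ and, for all $b\in\mathbb R^n$,
$$\Big\|\sum_tb_th_t\Big\|^2\lesssim KnR^2\sum_tb_t^2(s_t^2+\lambda^2).\tag{5}$$
For $h=x$, this follows from (1). For $h=\sigma(q)$, property 2 gives $h_t^2\lesssim x_t^\top M_qx_t+R^2s_t^2$. Hence $\sum_th_t^2/(s_t^2+\lambda^2)\lesssim KnR^2$, and Cauchy–Schwarz gives (5).

Call two atoms $\gamma$-*close* if their corresponding functions $f,q_k,q$ differ by at most $\gamma$ on $\mathcal Z$. For such atoms, on $E$, we can write $\Psi_t-\Psi'_t=A_th_t+g_t$, where
$$\|g_t\|\le\gamma,\qquad|A_t|\le2\wedge\Big(\gamma+\sum_k\mathbf 1\{|q_k|\le\gamma\}\Big).$$
Property 1 gives $s_t\,\mathbb E[A_t^2\mathbf 1_E]\lesssim\gamma/\rho$. For $\frac1{2\sqrt n}\le\gamma\le3$ we also have $\lambda^2\lesssim\gamma/\rho$. So (5) gives, for every unit vector $a$,
$$\mathsf N\Big(\sum_ta_t(\Psi_t-\Psi_t')\Big)\lesssim R\sqrt{Kn\gamma/\rho}.\tag{6}$$

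*Chaining.* Approximate each atom in the nets (3) at scales $2^{-j}$, for $0\le j\le J=\lceil\log_2\sqrt n\rceil$. For each atom or difference of atoms, the seminorm of the corresponding Gaussian sum has mean $O(R\sqrt n)$.

At level $0$, the Lipschitz constant in $\epsilon$ is also $O(R\sqrt n)$. Fact 1 and (3) bound this level by $O(R^2\sqrt n\log n)$.

The approximations at levels $j-1$ and $j$ are $3\cdot2^{-j}$-close. By Fact 1, (3) and (6), the expected maximum over these links is at most a constant times
$$R\sqrt n+R^2\log n\,\sqrt{Kn2^j/\rho}.$$

By (6), the remainder after level $J$ is $O\big(\|\epsilon\|R\sqrt{Kn2^{-J}/\rho}\big)$ for all atoms.

The total is $O\big(R^2\log n\,\sqrt{K/\rho}\;n^{3/4}\big)$. Since $R^2\lesssim\log n$ and $\mathbb EK\le42$, this proves (4). ∎

**Proof of Theorem 5.** Use the construction of Appendix C.2 with $B=k=1$, and take width $m=\lceil\rho/\gamma\rceil$. Set $v_j=1/\sqrt m$. Let row $j$ of $U_1$ be $w^{(j)}/\sqrt m$, where the $w^{(j)}$ are independent copies of the random weight in that construction. Pad each copy to unit norm in a direction orthogonal to all inputs. Then $v$ and $r_1$ are deterministic, so the law of $\Xi$ does not depend on these copies.

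With probability at least $1/2$ we have $\|\Xi\|^2\le2\rho^2$. Fix such a $\Xi$, and write its contribution to row $j$ as $\zeta_j/\sqrt m$. At most $m/2$ rows have $\|\zeta_j\|>2\rho$. At most $8\rho^2m$ perturbed output weights fall below $1/(2\sqrt m)$. So at least $m/4$ units avoid both events.

These units are hit independently, each with probability $\gamma/(6T)\ge1/(54m)$. With probability at least $1-e^{-1/216}$, one of them is hit. By (2), the gradient error in its row is then at least $1/(8\sqrt m)$. The convention for $\sigma'(0)$ plays no role, since non-exceptional inputs have nonzero predictions on a hit.

Averaging over $\Xi$ and the copies shows that some $\theta$ has expected error $\gtrsim m^{-1/2}\gtrsim1\wedge(\rho^2n)^{-1/4}$. ∎
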